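# On the limits of the invariance principle for multivariate tests of homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the real line, rank tests of homogeneity are distribution-free because they are invariant under a transitive group of homeomorphisms, and some of them are consistent against all alternatives. We prove that no group of homeomorphisms of $\mathbb{R}^d$, $d\ge2$, achieves both. If the group carries every smooth positive density to every other one, then all invariant tests are univariate rank tests of a single continuous function which tends to infinity at infinity. Moreover, there are two continuous densities at $L_1$ distance 2 against which all these tests have power equal to their size. The proof starts from a structure theorem: statistics whose values on all subsamples are jointly distribution-free are univariate rank statistics of one Borel function. On closed manifolds of dimension at least two, inconsistency persists, against a pair of bounded densities, for transitive groups of smooth diffeomorphisms. On tori, however, we construct a transitive group of homeomorphisms with an invariant test that is consistent for all pairs of densities.

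*AMS Classification:* 62G10, 62H15.

*Key words and phrases:* homogeneity testing, invariance, multivariate ranks, distribution-free statistics, consistent testing, Ramsey's theorem.

## 1 Introduction

Let $X_1,\dots,X_n$ and $X'_1,\dots,X'_n$ be independent i.i.d. samples in $\mathbb{R}^d$ with unknown densities $f$ and $f'$. The hypothesis of homogeneity is

$$\mathcal{H}_0: f=f'.$$

For $d=1$, the classical way to test it is the invariance principle (Lehmann and Romano [17], Chapter 6). The increasing homeomorphisms of the line carry any positive density to any other, so every invariant test is distribution-free. The invariant tests are the rank tests, and among them the Kolmogorov-Smirnov and Cramér-von Mises tests detect every alternative. Invariance also makes the joint law of the statistics on overlapping samples distribution-free, so that sequential versions can be tabulated once and for all. It is, furthermore, the starting point of the efficiency theory of Hallin and Werker [15].

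For $d\ge2$, many substitutes are available. They include permutation tests (Bickel [5]), statistically equivalent blocks (Anderson [2]), matchings (Rosenbaum [22]), and ranks defined by optimal transport (Hallin, del Barrio, Cuesta-Albertos and Matrán [14], Deb and Sen [9], Ghosal and Sen [13]). Biau and Györfi [4] responded to the same difficulty with the $L_1$ distance between the two empirical measures on a finite partition. Their test is *strongly consistent*: whatever the two distributions are, it almost surely errs for only finitely many $n$.

These constructions do not proceed by invariance, and the two obvious groups fail for opposite reasons. The group of all homeomorphisms of $\mathbb{R}^d$ has only trivial invariants. The coordinatewise increasing maps have many, but they preserve the copula and so are not transitive. Jurečková and Kalina [16] discuss the conflict among the properties one would like a multivariate test to have. The characterizations of Birnbaum and Rubin [6] and Bell [3] concern the line, with its order given in advance. We know of no earlier result deciding whether some other group could play in $\mathbb{R}^d$ the role that the increasing maps play in $\mathbb{R}$.

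This paper shows that no group of homeomorphisms can. We first fix the terminology.

The sample space $\mathcal{X}$ is either $\mathbb{R}^d$ or a closed (compact, connected, without boundary) smooth Riemannian manifold. Densities and null sets refer to the volume measure. We write $\mathcal{D}$ for the set of strictly positive $C^\infty$ densities. It is $L_1$-dense in the set of all densities. A *statistic* of order $m$ is a Borel function $T$ on $\mathcal{X}^m$, and a *test* is a $[0,1]$-valued statistic of the two samples. For a tuple $I=(i_1,\dots,i_m)$ of distinct indices, put $z_I=(z_{i_1},\dots,z_{i_m})$.

A map $g$ *carries* $f$ to $f'$ if $g(Z)$ has density $f'$ when $Z$ has density $f$. A group $G$ of Borel bijections of $\mathcal{X}$ is *transitive* if, for all $f,f'\in\mathcal{D}$, some $g\in G$ carries $f$ to $f'$. A statistic $T$ is *invariant* if, for each $g\in G$,

$$T(g(z_1),\dots,g(z_m))=T(z_1,\dots,z_m)\quad\text{a.e.}$$

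A family $\mathcal{T}$ of statistics is *jointly distribution-free* if, for $Z_1,Z_2,\dots$ i.i.d. with density $f$, the joint law of all the variables $T(Z_I)$, $T\in\mathcal{T}$, is the same for every $f\in\mathcal{D}$. The invariant statistics of a transitive group form such a family.

Finally, $\mathrm{rk}(v_1,\dots,v_m)$ denotes the permutation listing the ranks of $m$ distinct numbers. An *ordering function* is a Borel function $\pi:\mathcal{X}\to\mathbb{R}$ whose level sets are null. A *rank statistic of $\pi$* is a statistic of the form

$$T(z_1,\dots,z_m)=\tau\big(\mathrm{rk}(\pi(z_1),\dots,\pi(z_m))\big)\quad\text{a.e.}$$

Section 2 shows that every jointly distribution-free family consists of rank statistics of one ordering function. Section 3 contains the main result: for a transitive group of homeomorphisms of $\mathbb{R}^d$, $d\ge2$, this function can be taken continuous and proper, and no invariant test is consistent against all alternatives. Section 4 treats compact sample spaces, where the answer depends on the smoothness of the transformations. All results concern exact distribution-freeness. They do not restrict tests which are distribution-free only asymptotically, or only one sample size at a time.

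## 2 Distribution-free statistics

For a fixed sample size, distribution-free statistics are plentiful, since any rule for numbering the pooled observations produces some. Joint distribution-freeness is much more rigid.

**Theorem 1** *A family $\mathcal{T}$ of statistics is jointly distribution-free if and only if there is an ordering function $\pi$ such that every member of $\mathcal{T}$ is a rank statistic of $\pi$.*

Only measurability is assumed here. The first two steps of the proof have counterparts in the theory of relational structures. Ackerman, Freer, Kwiatkowska and Patel [1] vary a sampling measure to show that a countable structure with a unique exchangeable law is highly homogeneous. The use of Ramsey's theorem comes from the theory of chainable relations (Fraïssé [12]).

**Proof.** Sufficiency holds because the order of $\pi(Z_1),\dots,\pi(Z_N)$ is uniformly distributed. For necessity, note that the rank statistics of $\pi$ of a given order form a closed set for convergence in probability. By separability we may therefore assume that $\mathcal{T}=\{T_1,T_2,\dots\}$.

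*Step 1.* For $z\in\mathcal{X}^N$, let $A_N(z)$ be the finite array of all values $T_k(z_I)$ with $k\le N$ and $I$ taken from $\{1,\dots,N\}$. The law $Q_N$ of $A_N(Z_1,\dots,Z_N)$ does not depend on $f$. Put

$$Q_{N,z}=\frac1{N!}\sum_\sigma\delta_{A_N(z_\sigma)},$$

where the sum is over all permutations. For a Borel set $B$, the function $z\mapsto Q_{N,z}(B)$ is symmetric and has expectation $Q_N(B)$ under every $f\in\mathcal{D}$. Apply Lemma 1, at the end of this section, to the sets $B$ of a countable generating algebra. We get $Q_{N,z}=Q_N$ for all $z$ in a set $\Omega_N$ of full measure. Thus

$$z,z'\in\Omega_N\ \Longrightarrow\ A_N(z)=A_N(z'_\sigma)\ \text{ for some }\sigma. \tag{1}$$

In particular, each $T_k$ takes finitely many values outside a null set.

*Step 2.* Fix a sequence $z'_1,z'_2,\dots$ such that, for every $N$, all its $N$-tuples with distinct indices belong to $\Omega_N$. Almost every sample sequence has this property. If $T_k$ has order $m$, colour each $m$-set of indices by the list of the values of $T_k$ on its $m!$ arrangements. Repeated use of the infinite Ramsey theorem gives infinite sets $J_1\supset J_2\supset\cdots$ and functions $\tau_k$ such that

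$$T_k(z'_I)=\tau_k(\mathrm{rk}(I))\quad\text{for all tuples $I$ from }J_k.$$

Use $N$ increasing indices from $J_N$ to form $z'$ in (1). It follows that, for every $z\in\Omega_N$, there is a permutation $\sigma$ with

$$T_k(z_I)=\tau_k\big(\mathrm{rk}(\sigma(i_1),\dots,\sigma(i_m))\big)\quad\text{for all }k\le N\text{ and all }I. \tag{2}$$

*Step 3.* Draw $Z_1,\dots,Z_N$ from a fixed $f_0\in\mathcal{D}$, and choose $\sigma$ uniformly among the permutations satisfying (2). The pairs $(Z_i,\sigma(i)/N)$ are exchangeable, and in particular $\sigma$ is uniformly distributed. Along a subsequence of $N$, their finite-dimensional laws converge to those of an infinite exchangeable sequence $(Z_i,V_i)$. Here the $Z_i$ are i.i.d. with density $f_0$, and the $V_i$ are i.i.d. uniform on $[0,1]$. We claim that

$$T_k(Z_I)=\tau_k(\mathrm{rk}(V_I))\quad\text{a.s., for all }k,I. \tag{3}$$

Choose a bounded continuous $\tilde T$ with $\mathbf{E}|\tilde T(Z_I)-T_k(Z_I)|\le\delta$. The rank vector is continuous away from ties, so (2) gives $\mathbf{E}|\tilde T(Z_I)-\tau_k(\mathrm{rk}(V_I))|\le\delta$ in the limit. Since $\delta$ is arbitrary, (3) holds.

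By de Finetti's theorem, the pairs are conditionally i.i.d. given a random measure. By the law of large numbers, its marginals are a.s. $f_0$ and the uniform law. Conditioning on a typical value of this measure, we may assume that the pairs $(Z_i,V_i)$ are i.i.d. and still satisfy (3).

*Step 4.* If all the $\tau_k$ are constant, there is nothing to prove. Otherwise let $\tau=\tau_k$ be nonconstant. Given $Z_1$, draw an independent copy $V'_1$ of $V_1$, independently of the other pairs. By (3),

$$\tau(\mathrm{rk}(V_1,V_2,\dots,V_m))=\tau(\mathrm{rk}(V'_1,V_2,\dots,V_m))\quad\text{a.s.}$$

Suppose that $V_1$ is not a.s. a function of $Z_1$. Then $\mathbf{P}\{0<V_1<V'_1<1\}>0$. Given this event, every arrangement of $V_2,\dots,V_m$ in the three intervals cut out by $V_1$ and $V'_1$ has positive probability. Hence $\tau$ does not change when the first item is moved to another place in a ranking. The same argument applies to each item, so $\tau$ is constant, a contradiction. Therefore $V_i=\pi(Z_i)$ a.s. for a Borel function $\pi$. Its level sets are null, and (3) completes the proof. ■

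For complete systems of multivariate ranks, a much weaker hypothesis is enough. Call a Borel map $R_n$ from $\mathcal{X}^n$ to the permutations of $\{1,\dots,n\}$ a *ranking* if $R_n(z_\sigma)=R_n(z)\circ\sigma$ a.e. for every $\sigma$. Optimal transport ranks are rankings once the (distinct) grid points are numbered. So is the order in which a scheme of statistically equivalent blocks selects the points of the pooled sample. Each ranking is distribution-free on its own. The next result shows that only univariate ranks remain so when the data are ranked at both an interim and a final analysis.

**Corollary 1** *Fix $2\le n<N$ and two rankings $R_n,R_N$. Assume that the law of the pair*

$$\big(R_n(Z_1,\dots,Z_n),\,R_N(Z_1,\dots,Z_N)\big)$$

*is the same for all $f\in\mathcal{D}$. Then there is an ordering function $\pi$ such that, after a fixed renumbering of the ranks, each of $R_n$ and $R_N$ is a.e. the rank vector of the numbers $\pi(z_i)$.*

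**Proof.** As in Step 1, for almost every $z$ the law of the pair is uniform on its $N!$ values at the points $z_\sigma$. These values have distinct second coordinates, so $R_n$ is a.e. a fixed function of $R_N$. The array of all $R_n(Z_I)$, with $I$ from $\{1,\dots,N\}$, is then a function of $R_N$, and is distribution-free.

Steps 1 and 2 for this single $N$ give (2) for $R_n$, with some function $\tau$. Since $R_n$ is a ranking, $\tau(\sigma)=\tau(\mathrm{id})\circ\sigma$, and after renumbering we may take $\tau(\sigma)=\sigma$. Thus, on almost every set of $N$ points, the values of $R_n$ are restrictions of one linear order.

It follows that the comparison of $z_1$ with $z_2$ by $R_n(z_1,\dots,z_n)$ is a.e. unaffected when one of $z_3,\dots,z_n$ is replaced by a new point. So it is a.e. a relation $z_1\prec z_2$ between these two points alone, and it is a.e. transitive because $N\ge3$. An exchangeable linear order on a finite set is uniform, so Theorem 1 applies to the indicator of $\prec$. It shows that $\prec$ is the order of an ordering function $\pi$. Finally, $R_N$ determines the ranks of $\pi(z_1),\dots,\pi(z_N)$ by a map commuting with permutations of the data, and such a map is a renumbering. ■

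Theorem 1 reduces the question of consistency to a property of $\pi$.

**Corollary 2** *Let $\pi$ be an ordering function. If $\pi$ is one-to-one outside a null set, then some sequence of rank tests of $\pi$ is strongly consistent for all pairs of densities. Otherwise there are bounded densities $f,f'$ with $ff'=0$ against which every rank test of $\pi$ has power equal to its size.*

**Proof.** In the first case, distinct densities give distinct laws to $\pi$. Reject $\mathcal{H}_0$ when the Kolmogorov-Smirnov distance between the $\pi(X_i)$ and the $\pi(X'_i)$ exceeds $n^{-1/4}$. Strong consistency follows from the Dvoretzky-Kiefer-Wolfowitz inequality and the Borel-Cantelli lemma.

In the second case, let $Z$ have a bounded density $f_0\in\mathcal{D}$. It is not a.s. a function of $\pi(Z)$. Hence there is a Borel set $A$ such that $q(\pi(Z))=\mathbf{P}\{Z\in A\mid\pi(Z)\}$ lies in $(0,1)$ with positive probability. Take $f$ and $f'$ proportional to

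$$\mathbf{1}_A\,(1-q(\pi))f_0\qquad\text{and}\qquad\mathbf{1}_{A^c}\,q(\pi)f_0.$$

They give $\pi$ the same law, so the ranks have their null distribution. ■

Thus a jointly distribution-free sequence of tests can be consistent for all pairs of densities only if it orders the space in a space-filling manner. The preimages of the dyadic intervals under $\pi$ are then nested partitions which separate almost all points. In this sense, partitions like those of [4] cannot be avoided.

We close the section with two lemmas. The first is the classical completeness of the order statistics. The second says how far $\pi$ is unique, and is needed in Sections 3 and 4.

**Lemma 1** *A bounded symmetric statistic $S$ of order $N$ whose expectation is zero for all $f\in\mathcal{D}$ vanishes a.e.*

**Proof.** By density and homogeneity, $\int S\,h^{\otimes N}=0$ for every integrable $h\ge0$. Take $h=\sum_{i=1}^N a_i\mathbf{1}_{A_i}$ with $a_i\ge0$ and bounded Borel sets $A_i$. The coefficient of $a_1\cdots a_N$ shows that $S$ integrates to zero on $A_1\times\cdots\times A_N$. ■

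**Lemma 2** *Let $(V_i,V'_i)$ be i.i.d. pairs with uniform marginals on $[0,1]$. Assume that*

$$\tau(\mathrm{rk}(V_1,\dots,V_m))=\tau(\mathrm{rk}(V'_1,\dots,V'_m))\quad\text{a.s.}$$

*for a nonconstant $\tau$. Then $V'_1=\pm V_1+c \pmod 1$ a.s., with a nonrandom sign and a nonrandom $c$.*

**Proof.** We use the following form of a theorem of Cameron [8] (see also Macpherson [18]). Let $\Gamma$ be a group of permutations of $\mathbb{Q}$ which is closed under pointwise convergence and contains all increasing bijections. If $\Gamma$ is not the full symmetric group, then each of its elements preserves or reverses the circular order of $\mathbb{Q}$.

Almost surely, both $(V_i)$ and $(V'_i)$ order the index set like $\mathbb{Q}$. Let $\Gamma$ consist of the permutations $\beta$ of the indices with $\tau(\mathrm{rk}(V_{\beta(I)}))=\tau(\mathrm{rk}(V_I))$ for all $I$. It satisfies Cameron's hypotheses for the order given by $(V_i)$. By Cantor's isomorphism theorem, there is a permutation $\beta$ such that $(V_{\beta(i)})$ is ordered like $(V'_i)$. By assumption, $\beta\in\Gamma$. So $(V_i)$ and $(V'_i)$ define equal or opposite circular orders.

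Now $V_j-V_1 \pmod 1$ is the limiting proportion of the $V_k$ on the arc from $V_1$ to $V_j$, and likewise for $(V'_i)$. Hence, almost surely, one of the i.i.d. sequences $V'_j-V_j$ and $V'_j+V_j$ is constant modulo 1. An i.i.d. sequence which is constant with positive probability has a degenerate law. ■

## 3 Invariance in Euclidean space

If arbitrary Borel transformations are allowed, the invariance principle works in every dimension. One identifies $\mathbb{R}^d$ with $(0,1)$ by a Borel bijection and transports the increasing homeomorphisms. The next theorem describes what is possible when the transformations are continuous. No topology or measurable structure on the group is assumed.

**Theorem 2** *Let $d\ge2$, and let $G$ be a transitive group of homeomorphisms of $\mathbb{R}^d$. Then there is a continuous ordering function $\pi$ with*

$$\lim_{\|x\|\to\infty}\pi(x)=\infty$$

*such that every invariant statistic is a rank statistic of $\pi$.*

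An invariant test can therefore compare the observations only by one fixed measure of outlyingness. The dimension enters at the very end of the proof: the complement of a ball is connected in $\mathbb{R}^d$, but not in $\mathbb{R}$.

**Proof.** By Theorem 1, the invariant statistics are rank statistics of some ordering function $\pi$. If they are all a.e. constant, the Euclidean norm will do. So assume that one of them is not.

For a density $f$, let $F_f$ be the distribution function of $\pi$ under $f$, and put $U_f=F_f\circ\pi$. When convenient, we regard $U_f$ as taking values in the circle $\mathbb{T}=\mathbb{R}/\mathbb{Z}$. If $g\in G$ carries $f\in\mathcal{D}$ to $f'\in\mathcal{D}$, then $g$ and $g^{-1}$ preserve null sets. Lemma 2, applied to $V_i=U_f(Z_i)$ and $V'_i=U_{f'}(g(Z_i))$, yields

$$U_{f'}\circ g=\rho\circ U_f\quad\text{a.e.},\qquad\text{where }\rho(u)=\pm u+c \pmod 1. \tag{4}$$

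*Step 1: choice of a base density.* Give $\mathcal{D}$ the topology of locally uniform convergence of all derivatives. It is a $G_\delta$ subset of $C^\infty(\mathbb{R}^d)$, hence a Baire space. By Scheffé's theorem, convergence in $\mathcal{D}$ implies convergence in $L_1$.

Fix $f_*\in\mathcal{D}$. For each $f\in\mathcal{D}$, choose $g_f\in G$ carrying $f_*$ to $f$, and let $s_f$ be the corresponding sign in (4). Let $(\varphi_k)$ be dense in the space $C_0$ of continuous functions vanishing at infinity. Since $g_f$ is a homeomorphism, the map

$$\Lambda(f)=(s_f,\ \varphi_1\circ g_f,\ \varphi_2\circ g_f,\dots)$$

takes its values in $\{-1,1\}\times C_0^{\mathbb{N}}$. This space has a countable base $(W_j)$.

We use a category argument going back to Blumberg [7]. The boundary of the closure of $\Lambda^{-1}(W_j)$ is nowhere dense, so some $f_0\in\mathcal{D}$ lies in none of these boundaries. Whenever $\Lambda(f_0)\in W_j$, the set $\Lambda^{-1}(W_j)$ is then dense in a neighbourhood of $f_0$. Replace $\pi$ by $U_{f_0}$. Up to null sets this changes neither the ranks nor the $U_f$, and $\pi$ is now uniform on $[0,1]$ under $f_0$.

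Let $0\le\varphi\le1$ be continuous with compact support, and let $\varepsilon>0$. There is an open neighbourhood $O$ of $f_0$ such that, for a dense set of $f\in O$, the map $g=g_f\circ g_{f_0}^{-1}$ satisfies

$$\|\varphi\circ g-\varphi\|_\infty\le\varepsilon\qquad\text{and}\qquad U_f\circ g=\pi+c \pmod 1$$

for some $c=c(f)$. Since $g$ carries $f_0$ to $f$, we obtain, for every arc $B\subset\mathbb{T}$,

$$\int_{\{\pi\in B\}}(\varphi-\varepsilon)_+\,f_0\ \le\int_{\{U_f\in B+c\}}\varphi f\ \le\int_{\{\pi\in B\}}(\varphi+\varepsilon)f_0. \tag{5}$$

If $f_j\to f$ in $L_1$, then $U_{f_j}\to U_f$ uniformly, and the constants $c(f_j)$ converge along a subsequence. As $U_f$ is uniform under $f$, it follows that (5) holds, with a suitable $c$, for every $f$ in the $L_1$-closure of $O$.

Membership of $O$ is guaranteed by closeness to $f_0$ on a compact set. Hence there are $a\in(0,1)$ and a ball $S$ containing the support of $\varphi$ such that this closure contains

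$$f=(1-a)f_0+ab\qquad\text{for every density $b$ vanishing on }S. \tag{6}$$

*Step 2: the values of $\pi$ at infinity.* Call a set *essentially unbounded* if it has positive measure outside every ball. Let $E$ be the set of $u\in\mathbb{T}$ such that $\{\pi\in B\}$ is essentially unbounded for every open arc $B$ containing $u$. This set is closed, and it is nonempty by compactness. We show that it is a single point.

Suppose first that $E=\mathbb{T}$. Choose $\varphi$ and $\varepsilon$ so that the function

$$q(u)=\mathbf{E}_{f_0}\{(\varphi(Z)-\varepsilon)_+\mid\pi(Z)=u\}$$

has a positive integral. For $k\ge2$, take $b$ in (6) giving mass $1/k$ to each of the sets $\{j/k\le\pi\le j/k+1/k^2\}$, $j=0,\dots,k-1$. Then

$$F_f(j/k)=j/k\qquad\text{and}\qquad F_f(j/k+1/k^2)\ge(j+a)/k.$$

Put $B_k=\bigcup_j[j/k,(j+a)/k]$. The set $\{U_f\in B_k\}$ has probability at most $1/k$ under $f_0$, and $\varphi f\le f_0$. So (5) gives

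$$\int_{B_k-c}q(u)\,\mathrm{d}u\le\frac1k.$$

But the left-hand side tends to $a\int q>0$ as $k\to\infty$, uniformly in $c$. This is clear for continuous $q$, and follows in general by $L_1$ approximation. Thus $E\ne\mathbb{T}$.

A homeomorphism carrying $f_0$ to $f\in\mathcal{D}$ preserves essential unboundedness, and $F_f$ is a homeomorphism of $\mathbb{T}$. By (4),

$$F_f(E)=\rho(E). \tag{7}$$

Hence the largest length of an arc complementary to $F_f(E)$ does not depend on $f$. If $B$ is an arc complementary to $E$, then $F_f(B)$ has length $\mathbf{P}_f\{\pi\in B\}$, which can be made arbitrarily close to 1. So $E$ has a complementary arc of length 1, that is, $E=\{e\}$.

We may assume that $e=0$. Indeed, if $0<e<1$, choose $f_j\in\mathcal{D}$ with $F_{f_j}(e)\to0$, and $g_j\in G$ carrying $f_0$ to $f_j$. By (4) and (7),

$$U_{f_j}\circ g_j=\pm(\pi-e)+F_{f_j}(e)\pmod 1.$$

Along a subsequence, these functions converge a.e. to $\tilde\pi=\pm(\pi-e)\pmod 1$. An invariant statistic is unchanged when its ranks are computed from $U_{f_j}\circ g_j$ in place of $\pi$. In the limit, it is a rank statistic of $\tilde\pi$. Replacing $\pi$ by $\tilde\pi$ changes each $U_f$ by an isometry of $\mathbb{T}$ whose sign does not depend on $f$, so Step 1 remains valid.

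From now on $E=\{0\}$. By (7), when $g$ carries $f_0$ to $f$, the isometry $\rho$ is either $u\mapsto u$ or $u\mapsto1-u$. In particular, (5) holds with $c=0$, first on the dense subset of $O$ and then on its $L_1$-closure.

*Step 3: the endpoints.* Call the endpoint 1 *infinite* if $\{\pi>1-\eta\}$ is essentially unbounded for every $\eta>0$, and similarly for the endpoint 0. At least one endpoint is infinite. Replacing $\pi$ by $1-\pi$ if necessary, we assume that 1 is. If the reflection $\rho(u)=1-u$ occurs for some $g$, then both are.

Let $K\subset\mathbb{R}^d\times[0,1]$ be the support of the law of $(Z,\pi(Z))$. It is the same for all densities in $\mathcal{D}$. Write $K^t=\{x:(x,t)\in K\}$. We claim that

$$K^t=\emptyset\quad\text{if $t$ is an infinite endpoint.} \tag{8}$$

By symmetry, take $t=1$. Let $\varphi=1$ on a given ball $S_0$, and let $\varepsilon=1/2$. In (6), choose $b$ concentrated on $\{\pi>1-\eta\}$. Then $F_f(1-\eta)\le1-a$, and (5) gives

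$$\frac12\int_{S_0\cap\{\pi>1-a\}}f_0\ \le\int_{\{U_f>1-a\}}\varphi f\ \le\int_{\{\pi>1-\eta\}}f_0=\eta.$$

Since $a$ does not depend on $\eta$, we have $\pi\le1-a$ a.e. on $S_0$. The ball $S_0$ was arbitrary, so (8) follows.

*Step 4: continuity.* Because $E=\{0\}$, the set $K\cap(\mathbb{R}^d\times J)$ is compact for every compact $J\subset(0,1)$. Also, if $g\in G$ carries $f_0$ to $f\in\mathcal{D}$, then (4) implies

$$g^{-1}(K^t)=K^{\rho(F_f(t))}. \tag{9}$$

Suppose that $K^s\cap K^t\ne\emptyset$ for some $s<t$. By (8), $t<1$.

If $s>0$, choose $f_j\in\mathcal{D}$ with $F_{f_j}(s)\in[1/3,2/3]$ and $F_{f_j}(t)\to1$. By (9), there are points $x_j\in K^{u_j}\cap K^{v_j}$ with $u_j\in[1/3,2/3]$. Along a subsequence, $v_j$ tends to an infinite endpoint: to 1, or to 0 if reflections occur. The $x_j$ are bounded, and any limit point contradicts (8).

If $s=0$, then the endpoint 0 is not infinite, by (8). So $K^0$ is bounded and no reflection occurs. Choosing $F_{f_j}(t)\to1$, we get points $x_j\in K^0\cap K^{v_j}$ with $v_j\to1$. This again contradicts (8).

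The sets $K^t$ are therefore disjoint. They cover $\mathbb{R}^d$, since $f_0>0$ and $[0,1]$ is compact. Thus $K$ is the closed graph of a function with values in a compact interval. This function is continuous and equals $\pi$ a.e., and we take it as our $\pi$. By (8), $\pi<1$ everywhere.

The set $\{\pi=1/2\}$ lies in some ball. Since $d\ge2$, the complement of this ball is connected, so $\pi-1/2$ has a constant sign there. The sign is positive, because the endpoint 1 is infinite. Each set $\{1/2\le\pi\le1-\eta\}$ is bounded, so $\pi(x)\to1$ as $\|x\|\to\infty$. The function $\pi/(1-\pi)$ has all the required properties. ■

**Remark 1.** Nonconstant invariants do occur. Consider the homeomorphisms $g$ for which $\|g(x)\|$ is an increasing function of $\|x\|$. They preserve the ranks of the norms, and they form a transitive group. To carry the standard normal density to $f\in\mathcal{D}$, first match the laws of the norm. Then, on each sphere, carry the uniform law to the conditional law under $f$ by the construction of Moser [19], which depends continuously on the radius. ■

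Continuity of $\pi$ does not by itself rule out consistency, since a continuous function on $\mathbb{R}^d$ can be one-to-one outside a null set. One more use of (5) gives the main statistical conclusion.

**Corollary 3** *Let $d\ge2$, and let $G$ be a transitive group of homeomorphisms of $\mathbb{R}^d$. Then there are continuous, compactly supported densities $f$ and $f'$ with*

$$\int|f-f'|=2$$

*such that, for all sample sizes, every invariant test has power against $(f,f')$ equal to its size.*

**Proof.** If all invariant statistics are a.e. constant, any two continuous densities with disjoint compact supports will do. Otherwise, keep the density $f_0$ and the continuous function $\pi:\mathbb{R}^d\to[0,1)$ of the preceding proof.

The set $\{\pi=1/2\}$ disconnects $\mathbb{R}^d$, so it contains two points $x\ne y$. Choose a continuous, compactly supported $0\le\varphi\le1$ with $\varphi(x)\ne\varphi(y)$, and put

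$$p(u)=\mathbf{E}_{f_0}\{\varphi(Z)\mid\pi(Z)=u\}.$$

We first show that $p$ has a continuous version on $[1/4,3/4]$. Let $b_1$ and $b_2$ be smooth densities with compact supports in $\{\pi<1/4\}$ and $\{\pi>3/4\}$, respectively. Given $\varepsilon>0$, the density $f_\theta=f_0+\theta(b_1-b_2)$ belongs to $O$ for all small $|\theta|$. On $\{1/4\le\pi\le3/4\}$ we have $f_\theta=f_0$ and $U_{f_\theta}=\pi+\theta$. For an interval $B\subset[1/4,3/4]$, inequality (5) with $c=0$, applied to $B+\theta$, therefore gives

$$\Big|\int_Bp-\int_{B+\theta}p\,\Big|\le\varepsilon\,|B|.$$

Hence $|p(u+\theta)-p(u)|\le\varepsilon$ for almost all $u\in[1/4,3/4]$. The moving averages of $p$ are continuous and converge to $p$ in $L_\infty[1/4,3/4]$, which gives the required version.

Now let $\chi$ be continuous with support in $(1/4,3/4)$ and $\chi(1/2)=1$. The function

$$h=\chi(\pi)\,\big(\varphi-p(\pi)\big)$$

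is continuous with compact support. It is not identically zero, since $h(x)\ne h(y)$, and it satisfies $\mathbf{E}_{f_0}\{h(Z)\mid\pi(Z)\}=0$. Take $f$ and $f'$ proportional to $h_+f_0$ and $h_-f_0$. Then $ff'=0$, and $\pi$ has the same law under both densities. The ranks of $\pi$ in the pooled sample have their null distribution, and so does every invariant test. ■

**Remark 2.** For any $f_1\in\mathcal{D}$, the strictly positive densities $(f_1+f)/2$ and $(f_1+f')/2$ are also indistinguishable by invariant tests. The conclusion extends to every design with independent observations whose densities are $f$ or $f'$, such as $k$-sample and change-point problems. By contrast, the $L_1$ test of [4] is strongly consistent for each of these pairs. ■

## 4 Compact sample spaces

The proof of Theorem 2 moves a small amount of mass far away. This is impossible on a sphere or a torus, and one may ask whether the obstruction is due only to the tails. For smooth transformations it is not.

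**Theorem 3** *Let $\mathcal{X}$ be a closed manifold of dimension $d\ge2$, and let $G$ be a transitive group of $C^\infty$ diffeomorphisms of $\mathcal{X}$. Then there are bounded densities $f$ and $f'$ with $\int|f-f'|=2$ such that, for all sample sizes, every invariant test has power against $(f,f')$ equal to its size.*

We use the theorem of Effros [10]: if a Polish group acts continuously and transitively on a Polish space, then all the orbit maps are open. The last step of the proof is in the spirit of the result of Repovš, Skopenkov and Ščepin [21] that smoothly homogeneous compact sets are submanifolds.

**Proof.** Normalize the volume so that $1\in\mathcal{D}$. We may assume that some invariant statistic $T$ is not a.e. constant. Let $\pi$ be given by Theorem 1, and transform it to be uniform under the density 1. By Corollary 2, it suffices to show that $\pi$ is not one-to-one outside a null set. Suppose that it is. Then $\gamma(\pi(z))=z$ a.e. for some Borel map $\gamma:\mathbb{T}\to\mathcal{X}$.

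*Step 1: an action on the circle.* Let $H$ be the group of all $C^\infty$ diffeomorphisms which leave $T$ a.e. invariant. Composition with a diffeomorphism is continuous in measure, so $H$ is closed in the $C^\infty$ topology, hence Polish. It acts continuously on $\mathcal{D}$, and the action is transitive since $H\supset G$.

If $g\in H$ carries 1 to $f$, then Lemma 2 gives, as in (4),

$$\pi\circ g=\hat g\circ\pi\quad\text{and}\quad g\circ\gamma=\gamma\circ\hat g\quad\text{a.e.},\qquad\text{where }\hat g=F_f^{-1}\circ\rho. \tag{10}$$

The slopes of $F_f$ lie between $\min f$ and $\max f$, so $\hat g$ is a bi-Lipschitz homeomorphism of $\mathbb{T}$. By (10), $g\mapsto\hat g$ is an injective homomorphism. It is continuous for uniform convergence: if $g_j\to g$, then the $\hat g_j$ are uniformly Lipschitz and converge to $\hat g$ in measure.

The elements $g$ for which $\hat g$ preserves orientation form an open subgroup. Its orbits are open by Effros' theorem, and $\mathcal{D}$ is connected, so it is still transitive. Replace $H$ by this subgroup. The stabilizer $H_1$ of the density 1 now acts on $\mathbb{T}$ by rotations, and is therefore commutative.

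*Step 2: paths.* We claim that, for all $t\in\mathbb{T}$ with at most one exception, there is a continuous path $(h_\theta)_{0\le\theta\le1}$ in $H$ with $h_0=\mathrm{id}$ and $\hat h_1(t)\ne t$.

If $H_1$ is trivial, the element $g_f$ carrying 1 to $f$ is unique. By Effros' theorem it depends continuously on $f$. Two distinct points cannot be fixed by all the $\hat g_f$, since $\pi$ would then fall between them with the same probability under every $f$. If $\hat g_f(t)\ne t$, take $h_\theta=g_{1-\theta+\theta f}$.

Otherwise, let $k\in H_1$ act as the rotation by $\alpha\in(0,1)$. Put $k_f=gkg^{-1}$, where $g\in H$ carries 1 to $f$. This does not depend on the choice of $g$, because $H_1$ is commutative. It is continuous in $f$, because the orbit map is open. Moreover,

$$\hat k_f(t)=F_f^{-1}(F_f(t)+\alpha).$$

Given $t$, choose $f$ with $\mathbf{P}_f\{\pi\in[t,t+\alpha]\}\ne\alpha$, and take $h_\theta=k^{-1}k_{1-\theta+\theta f}$. This proves the claim.

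*Step 3: an arc which is too thick.* By Lebesgue's density theorem, $\pi$ and $\gamma$ are approximately continuous a.e. Choose $x$, with $t=\pi(x)$ and $\gamma(t)=x$, such that $\pi$ is approximately continuous at $x$, $\gamma$ is approximately continuous at $t$, and Step 2 applies to $t$. Put

$$x_\theta=h_\theta(x),\qquad t_\theta=\hat h_\theta(t).$$

After shortening the path, $J=\{t_\theta\}$ is a nondegenerate closed arc different from $\mathbb{T}$. Let $C=\{x_\theta\}$.

The maps $h_\theta$ and $\hat h_\theta$ are bi-Lipschitz, uniformly in $\theta$. By (10), $\gamma$ has approximate limit $x_\theta$ at $t_\theta$, and $\pi$ has approximate limit $t_\theta$ at $x_\theta$. The second limit is uniform: for every $\delta>0$,

$$\sup_\theta\ \mathrm{vol}\{z:\ \mathrm{dist}(z,x_\theta)<r,\ \mathrm{dist}(\pi(z),t_\theta)>\delta\}=\mathrm{o}(r^d)\quad\text{as }r\to0. \tag{11}$$

Approximate limits are unique, so $x_\theta$ and $t_\theta$ determine each other. By compactness, $C$ is homeomorphic to $J$. Since $d\ge2$, it has empty interior in $\mathcal{X}$. Also, $\gamma(u)\in C$ for almost all $u\in J$, so

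$$\pi\notin J\quad\text{a.e. outside }C. \tag{12}$$

Choose $\theta^*$ with $t_{\theta^*}$ interior to $J$, and points $y_j\notin C$ tending to $x_{\theta^*}$. Let $x_{\theta_j}$ be a point of $C$ nearest to $y_j$, at distance $r_j\to0$. Then $t_{\theta_j}\to t_{\theta^*}$. So there is a $\delta>0$ such that $J$ contains the closed $\delta$-neighbourhood of $t_{\theta_j}$ for all large $j$.

The open ball with centre $y_j$ and radius $r_j$ misses $C$ and lies within distance $2r_j$ of $x_{\theta_j}$. By (12), $\mathrm{dist}(\pi,t_{\theta_j})>\delta$ a.e. on this ball. Its volume is of order $r_j^d$, which contradicts (11). ■

When the space is compact and the transformations are merely continuous, the invariance principle can succeed in every dimension. Hence Theorem 2 does not extend to all manifolds, and Theorem 3 does not extend to homeomorphisms.

**Theorem 4** *For every $d\ge2$, there is a group of homeomorphisms of the torus $\mathbb{T}^d$ which carries every continuous positive density to every other one, and which admits a sequence of invariant tests that is strongly consistent for all pairs of densities.*

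**Proof.** Let $v\in\mathbb{R}^d$ have rationally independent coordinates. The map $s\mapsto sv$ from $\mathbb{R}$ to $\mathbb{T}^d$ is one-to-one, and the half-line $L=\{sv:s\ge0\}$ is dense. Let $\nu$ be the image on $L$ of the standard exponential law. It has no atoms and charges every nonempty open set.

For a continuous $w>0$ on $\mathbb{T}^d$ with $\int w\,\mathrm{d}\nu=1$, define

$$\ell_x(s)=-\ln\int_s^\infty w(x+uv)\,e^{-u}\,\mathrm{d}u,\qquad g_w(x)=x+\ell_x(0)\,v.$$

Since $w$ is bounded away from 0 and $\infty$, the map $g_w$ is continuous, and each $\ell_x$ is an increasing bijection of $\mathbb{R}$. A change of variable gives

$$g_w(x+sv)=x+\ell_x(s)\,v.$$

So $g_w$ maps each line $x+\mathbb{R}v$ bijectively onto itself. Being a continuous bijection of a compact space, it is a homeomorphism.

As $\ell_0(0)=0$, the map $g_w$ preserves $L$ and its order. Furthermore, $e^{-\ell_0(s)}$ is the probability that the parameter on $L$ exceeds $s\ge0$ under the measure $w\,\mathrm{d}\nu$. Hence $g_w$ transforms $w\,\mathrm{d}\nu$ into $\nu$. The group $G_0$ generated by the $g_w$ thus transforms any measure of this form into any other, and it preserves $L$ and its order.

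We now use the theorem of Oxtoby and Ulam [20] (see also Fathi [11]): on a closed manifold, any two atomless probability measures which charge all nonempty open sets are images of each other under a homeomorphism. Let $h$ be a homeomorphism transforming $\nu$ into the uniform law, and put $G=hG_0h^{-1}$.

A continuous positive density $f$ corresponds to $w=f\circ h$, so $G$ is transitive on these densities. The Borel set $h(L)$ has full measure. Put $\pi(h(sv))=s$ on it, and $\pi=0$ elsewhere. Every rank statistic of $\pi$ is invariant under $G$, and $\pi$ is one-to-one on $h(L)$. Corollary 2 completes the proof. ■
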